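# A short proof of corrected near optimality conditions for controlled jump diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the necessary condition for near-optimality of Chighoub and Mezerdi, for jump diffusions with a finite Lévy measure and an arbitrary control domain. As printed, their theorem is false: it needs an extra term when the jumps are controlled, and its rate depends on the modulus of continuity of the second derivatives of the data. We prove the corrected theorem under the original hypotheses, using one application of Itô's formula and a comparison at the first jump. The proof needs no Ekeland principle, variational equations or stability estimates for the adjoint processes. For uncontrolled jumps and Lipschitz second derivatives, it gives the printed inequality with the endpoint order $\varepsilon^{1/3}$, which is sharp.

*Keywords:* Jump diffusion; Near-optimal control; Maximum principle; Spike variation.

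## 1. Introduction

Let $(\Omega,\mathcal F,\mathbb P)$ carry a $d$-dimensional Brownian motion $B$ and an independent Poisson random measure $N$ on $[0,T]\times E$, where $E=\mathbb R^m\setminus\{0\}$. The intensity of $N$ is $dt\,\nu(de)$, with $\nu(E)<\infty$. Write $\tilde N$ for the compensated measure and $(\mathcal F_t)$ for the augmented filtration of $B$ and $N$. We consider the system

$$
dx_t=b(t,x_t,u_t)\,dt+\sigma(t,x_t,u_t)\,dB_t+\int_E r(t,x_{t-},u_t,e)\,\tilde N(dt,de),\qquad x_s=a, \tag{1.1}
$$

and the cost

$$
J(u)=\mathbb E\Big[\int_s^T f(t,x_t,u_t)\,dt+g(x_T)\Big]. \tag{1.2}
$$

Peng [1] proved the second-order maximum principle for diffusions, and Tang and Li [2] formulated a version with jumps. Zhou [4] used Ekeland's principle [3] to treat all near-optimal controls of a diffusion. Chighoub and Mezerdi [5] followed this route for (1.1). Their main result [5, Theorem 3.1 and Corollary 3.4] asserts that, for each $\delta\in[0,1/3)$,

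$$
\mathcal D(u,v)\ge -C\varepsilon^\delta\qquad\text{for every $\varepsilon$-optimal $u$ and every control $v$.} \tag{1.3}
$$

Here $\mathcal D(u,v)$ is the integrated difference of second-order Hamiltonians, recalled in (2.7).

**Statement (1.3) is false under the hypotheses of [5], so we cannot prove it as printed.** There are two independent obstructions.

1. A spike variation makes a change of jump size rare, but does not make it small. Song, Tang and Wu [6] noticed the resulting flaw in the estimates of [2], on which [5, (3.20)] rests. Ma, Meng and Tang [7] showed that the maximum principle of [2] can fail, and found the missing nonlocal term. Example 5.1, a simplified form of their example, refutes (1.3).
2. The hypotheses give no modulus of continuity for the second derivatives. Example 5.2 shows that (1.3) can then fail for every $\delta>0$, even without jumps.

Theorem 3.1 makes these two corrections and adds no hypothesis. It gives

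$$
\mathcal D(u,v)+\rho(u,v)\ge -k\varepsilon-C\omega(k^{-1/2}),\qquad k=1,2,\dots,
$$

where $\omega$ is a modulus for the second derivatives and $\rho$ is an explicit jump term. The term $\rho$ vanishes if $r$ does not depend on the control. If, in addition, the second derivatives are Lipschitz, we obtain (1.3) for all $\delta\le1/3$.

The closest earlier arguments are those of Ji and Xu [8] and of [7]. For Brownian systems with compact control domain and Lipschitz second derivatives, [8] estimates a spike of length $h$ with a uniform error $O(h^{3/2})$, and then partitions the time interval. The order $\varepsilon^{1/3}$ in that setting follows from their work, and we borrow the partition. Their estimate goes through the two variational equations. The paper [7] obtains a pointwise condition for exactly optimal controls and allows random coefficients. It uses a backward stochastic integro-differential equation and the Itô–Wentzell formula, and requires more than $n/2+6$ bounded derivatives and an invertible jump map. Our $\rho$ plays the role of their correction, but is defined by restarting (1.1) at the jump times. Two derivatives then suffice, and invertibility is not needed.

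Exact formulas for cost increments go back to Rozonoer [9]; see Mou and Yong [10] for diffusions. Pairing both adjoint processes with the true difference of two trajectories is familiar from [11, Chapter 5], and related cost estimates for convex perturbations appear in [12]. Leaving the jumps unchanged during a spike is an idea of [6], which we use as an intermediate step.

Section 2 fixes the setting and Section 3 proves the main theorem. Section 4 gives a short proof of the sufficient condition of [5] for bounded convex control domains. Section 5 contains the counterexamples, and the Appendix recalls two standard estimates.

## 2. Assumptions and problem formulation

*Notation.* We write $A[\xi]=\xi^TA\xi$, and $\sigma^j$ for the columns of $\sigma$. For a stopping time $\tau$, we put $\mathbb E_\tau=\mathbb E[\,\cdot\mid\mathcal F_\tau]$. The state and the coefficient $r$ take values in $\mathbb R^n$. The case of several independent Poisson measures reduces to this one by taking the disjoint union of their mark spaces. Left limits are omitted in $dt$-integrals.

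**Definition 2.1.** Let $U$ be a nonempty subset of a Euclidean space. The set $\mathcal U$ of admissible controls consists of the predictable $U$-valued processes. A control $u\in\mathcal U$ is *$\varepsilon$-optimal* if $J(u)\le\inf_{\mathcal U}J+\varepsilon$.

The following are the hypotheses of [5], up to the value of $M$. The constants in [5] depend on $\nu(E)$, so $\nu$ is finite there too.

**(H1)** The maps $b,\sigma,r$ are measurable and $C^2$ in $x$. They are bounded by $M(1+|x|)$, and their first and second derivatives in $x$ are bounded by $M$.

**(H2)** The same holds for $f$ and $g$.

Unless stated otherwise, $C$ depends only on $M,T,|a|,\nu(E)$, the dimensions and the order of the moment considered. Put

$$
\omega(\lambda)=\lambda+\sup|\varphi_{xx}(t,x,\alpha,e)-\varphi_{xx}(t,x',\alpha,e)|,
$$

where the supremum is over $\varphi\in\{b,\sigma,r,f,g\}$, over $|x-x'|\le\lambda$, and over all $t$, $\alpha\in U$ and $e$. This function is finite, nondecreasing and subadditive. Hence

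$$
\omega(\lambda)\le(1+\lambda/\theta)\,\omega(\theta),\qquad\lambda\ge0,\ \theta>0. \tag{2.1}
$$

Fix $u\in\mathcal U$, with state $x$. The Hamiltonian along $u$ is

$$
H(t,x,\alpha)=-f(t,x,\alpha)-\psi_t\cdot b(t,x,\alpha)-\phi_t\cdot\sigma(t,x,\alpha)-\int_E\gamma_t(e)\cdot r(t,x,\alpha,e)\,\nu(de).
$$

Functions written without arguments are evaluated at $(t,x_t,u_t)$. The adjoint equations are

$$
d\psi_t=H_x\,dt+\phi_t\,dB_t+\int_E\gamma_t(e)\,\tilde N(dt,de),\qquad\psi_T=g_x(x_T), \tag{2.2}
$$

$$
d\Psi_t=(H_{xx}-A_t)\,dt+\sum_j\Phi^j_t\,dB^j_t+\int_E\Gamma_t(e)\,\tilde N(dt,de),\qquad\Psi_T=g_{xx}(x_T), \tag{2.3}
$$

where

$$
\begin{aligned}
A_t={}&b_x^T\Psi_t+\Psi_tb_x+\sum_j\big((\sigma_x^j)^T\Psi_t\sigma_x^j+(\sigma_x^j)^T\Phi_t^j+\Phi_t^j\sigma_x^j\big)\\
&+\int_E\big(r_x^T(\Psi_t+\Gamma_t)r_x+r_x^T\Gamma_t+\Gamma_tr_x\big)\,d\nu .
\end{aligned} \tag{2.4}
$$

By Lemma A.2, these equations have unique square-integrable solutions. Uniqueness makes $\Psi,\Phi^j,\Gamma$ symmetric. Set

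$$
K_t=1+|\psi_t|+|\phi_t|+\|\gamma_t\|_{L^2(\nu)}+|\Psi_t|+|\Phi_t|+\|\Gamma_t\|_{L^2(\nu)}.
$$

Apply Lemma A.2 first to (2.2), whose data are bounded. Then apply it to (2.3), where $|H_{xx}|\le C(1+|\psi|+|\phi|+\|\gamma\|_{L^2(\nu)})$. For every stopping time $\tau$ in $[s,T]$, this gives

$$
\mathbb E_\tau\int_\tau^TK_t^2\,dt\le C. \tag{2.5}
$$

For a second control $v\in\mathcal U$, let $\Delta\varphi_t=\varphi(t,x_{t-},v_t)-\varphi(t,x_{t-},u_t)$, and define

$$
D_t=H(t,x_t,u_t)-H(t,x_t,v_t)+\frac12\sum_j\Psi_t[\Delta\sigma_t^j]+\frac12\int_E(\Psi_t+\Gamma_t(e))[\Delta r_t(e)]\,\nu(de), \tag{2.6}
$$

$$
\mathcal D(u,v)=\mathbb E\int_s^TD_t\,dt. \tag{2.7}
$$

This is the right-hand side of [5, (3.1)]. That formula prints $\Psi+\gamma$, the sum of a matrix and a vector, which we read as $\Psi+\Gamma$. The reading affects neither the counterexamples nor the case of uncontrolled jumps. Since $|D_t|\le CK_t(1+|x_t|)^2$, we have $|\mathcal D(u,v)|\le C$.

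## 3. Necessary conditions of near optimality

For a path $X$ and a control $w$, put

$$
\mathcal C_\tau(X,w)=\int_\tau^Tf(t,X_t,w_t)\,dt+g(X_T).
$$

Put also $P_t(\xi)=\psi_t\cdot\xi+\frac12\Psi_t[\xi]$.

Let $(\tau_i,e_i)$ be the successive jump times and marks of $N$ in $(s,T]$. Using $v$ instead of $u$ at the $i$-th jump alone displaces the state by $\eta_i=\Delta r_{\tau_i}(e_i)$. Let $x^i$ solve the equation in (1.1) on $[\tau_i,T]$, with control $u$ and initial value $x_{\tau_i}+\eta_i$. Define

$$
S_i=\mathcal C_{\tau_i}(x^i,u)-\mathcal C_{\tau_i}(x,u),\qquad \rho(u,v)=\mathbb E\sum_i\big(S_i-P_{\tau_i}(\eta_i)\big). \tag{3.1}
$$

Thus $\rho$ is the true cost of the displacements minus its quadratic approximation. If there is no $i$-th jump, we take $\tau_i=\infty$ and $\eta_i=S_i=0$, omit the term from all sums, and condition at $\tau_i\wedge T$.

**Theorem 3.1.** *Assume (H1), (H2) and $\nu(E)<\infty$. There is a constant $C$ such that, for every $\varepsilon\ge0$, every $\varepsilon$-optimal $u$, every $v\in\mathcal U$ and every integer $k\ge1$,*

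$$
\mathcal D(u,v)+\rho(u,v)\ge-k\varepsilon-C\omega(k^{-1/2}). \tag{3.2}
$$

*Moreover,*

$$
|\rho(u,v)|\le C\,\mathbb E\int_s^T\!\!\int_E|\Delta r_t(e)|^2\,\omega(|\Delta r_t(e)|)\,\nu(de)\,dt. \tag{3.3}
$$

The proof rests on two lemmas. The first concerns the *frozen equation*, obtained by replacing $c=(b,\sigma,r)$ with $\bar c=(\bar b,\sigma,\bar r)$, where

$$
\bar r(t,x,e)=r(t,x,u_t,e),\qquad \bar b(t,x,\alpha)=b(t,x,\alpha)-\int_E\big(r(t,x,\alpha,e)-\bar r(t,x,e)\big)\,\nu(de).
$$

Written with $N$ in place of $\tilde N$, the frozen equation has the same drift and diffusion as (1.1), but its jumps always use $u$. The coefficients $\bar c$ satisfy the bounds in (H1) with a larger constant, and $\bar c=c$ when $\alpha=u_t$. If $r$ does not depend on the control, then $\bar c=c$ everywhere and the second lemma is not needed.

Let $\bar H$ be $H$ with $\bar c$ in place of $c$, and put

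$$
\bar D_t(\alpha)=H(t,x_t,u_t)-\bar H(t,x_t,\alpha)+\frac12\sum_j\Psi_t\big[\sigma^j(t,x_t,\alpha)-\sigma^j(t,x_t,u_t)\big].
$$

**Lemma 3.2.** *Let $\tau$ be a stopping time in $[s,T]$. Let $z$ solve the frozen equation on $[\tau,T]$ with control $w\in\mathcal U$, where $z_\tau$ has moments of all orders. Put $\xi=z-x$, and suppose that $\mathbb E_\tau\sup_{[\tau,T]}|\xi|^6\le C\theta^6$ for an $\mathcal F_\tau$-measurable $\theta\ge0$. Then*

$$
\begin{aligned}
&\Big|\mathbb E_\tau\Big[\mathcal C_\tau(z,w)-\mathcal C_\tau(x,u)-\int_\tau^T\bar D_t(w_t)\,dt\Big]-P_\tau(\xi_\tau)\Big|\\
&\qquad\le C\theta^2\omega(\theta)+C\,\mathbb E_\tau\int_\tau^T1_{\{w_t\ne u_t\}}K_t(1+|x_t|+|\xi_t|)|\xi_t|\,dt.
\end{aligned}
$$

**Proof.** For a triple of coefficients $q=(q^b,q^\sigma,q^r)$, let $|q|=|q^b|+|q^\sigma|+\sup_e|q^r(e)|$ and

$$
Q_t(\xi,q)=\xi^T\Psi_tq^b+\sum_j\Big(\xi^T\Phi_t^jq^{\sigma,j}+\tfrac12\Psi_t[q^{\sigma,j}]\Big)+\int_E\Big(\xi^T\Gamma_tq^r+\tfrac12(\Psi_t+\Gamma_t)[q^r]\Big)d\nu .
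$$

This is a quadratic form in $(\xi,q)$ of norm at most $CK_t$. By (2.4), $\frac12A_t[\xi]=Q_t(\xi,c_x\xi)$.

The process $\xi$ has coefficients $q_t(\xi_t,w_t)$, where $q_t(\xi,\alpha)=\bar c(t,x_t+\xi,\alpha)-c(t,x_t,u_t)$. By Itô's formula, the drifts of $\psi_t\cdot\xi_t$ and $\frac12\Psi_t[\xi_t]$ are respectively

$$
H_x\cdot\xi_t+H-\bar H(t,z_t,w_t)-f(t,z_t,w_t)+f(t,x_t,u_t)
$$

and

$$
\tfrac12H_{xx}[\xi_t]-Q_t(\xi_t,c_x\xi_t)+Q_t(\xi_t,q_t(\xi_t,w_t)).
$$

The stochastic integrands are bounded by $CK_t(1+\sup|x|+\sup|z|)^2$, in $L^1(\nu)$ for the Poisson part. By (2.5) and Lemma A.1(a), the stochastic integrals are therefore martingales. Adding the two drifts gives the exact identity

$$
\mathbb E_\tau\big[\mathcal C_\tau(z,w)-\mathcal C_\tau(x,u)\big]=P_\tau(\xi_\tau)+\mathbb E_\tau\Big[G(\xi_T)+\int_\tau^TF_t(\xi_t,w_t)\,dt\Big], \tag{3.4}
$$

where $G(\xi)=g(x_T+\xi)-g(x_T)-P_T(\xi)$ and

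$$
F_t(\xi,\alpha)=\Big(H+H_x\cdot\xi+\tfrac12H_{xx}[\xi]-\bar H(t,x_t+\xi,\alpha)\Big)+\Big(Q_t(\xi,q_t(\xi,\alpha))-Q_t(\xi,c_x\xi)\Big).
$$

Note that $F_t(0,\alpha)=\bar D_t(\alpha)$ and $\bar D_t(u_t)=0$.

For $\alpha=u_t$, the first bracket is a second-order Taylor remainder, as is $G$. The second bracket is at most $CK_t|\xi|^3$ in absolute value, because $|q_t(\xi,u_t)|\le C|\xi|$ and $|q_t(\xi,u_t)-c_x\xi|\le C|\xi|^2$. Hence

$$
|G(\xi)|\le C|\xi|^2\omega(|\xi|),\qquad|F_t(\xi,u_t)|\le CK_t|\xi|^2\omega(|\xi|). \tag{3.5}
$$

For any $\alpha$, the maps $\bar H$ and $q_t$ are Lipschitz in the state, with constants $CK_t$ and $C$. Also $|q_t(\xi,\alpha)|\le C(1+|x_t|+|\xi|)$. Hence

$$
|F_t(\xi,\alpha)-\bar D_t(\alpha)|\le CK_t(1+|x_t|+|\xi|)|\xi|. \tag{3.6}
$$

In (3.4), use (3.6) where $w_t\ne u_t$, and use (3.5) for the remaining terms. By (2.1),

$$
|\xi|^2\omega(|\xi|)\le\omega(\theta)\big(|\xi|^2+|\xi|^3/\theta\big)
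$$

on $\{\theta>0\}$, while $\xi=0$ on $\{\theta=0\}$. The Cauchy–Schwarz inequality and (2.5) thus bound the contribution of (3.5) by $C\theta^2\omega(\theta)$. $\square$

Now let $I\subset(s,T]$ be an interval of length $h$. Let $w=v$ on $I$ and $w=u$ elsewhere. Let $y$ and $z$ solve (1.1) and the frozen equation respectively, both with control $w$ and starting from $(s,a)$. The equations for $z$ and $x$ have the same jump coefficient. So, by Lemma A.1(b), $\xi=z-x$ satisfies

$$
\mathbb E_s\sup_{[s,T]}|\xi|^p\le Ch^{p/2},\qquad p\ge2. \tag{3.7}
$$

**Lemma 3.3.** *With this notation,*

$$
\Big|J(w)-\mathbb E\,\mathcal C_s(z,w)-\mathbb E\sum_{\tau_i\in I}S_i\Big|\le Ch^{3/2}.
$$

**Proof.** Let $\tau$ be the first jump time in $I$, with $\tau=\infty$ if there is none. By pathwise uniqueness, $y=z$ before $\tau$. Therefore

$$
\mathcal C_s(y,w)-\mathcal C_s(z,w)-\sum_{\tau_i\in I}S_i=\sum_{\tau_i\in I}R_i,
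$$

where $R_i=-S_i$ if $\tau_i>\tau$, and

$$
R_i=\big(\mathcal C_\tau(y,w)-\mathcal C_\tau(x^i,u)\big)-\big(\mathcal C_\tau(z,w)-\mathcal C_\tau(x,u)\big)\qquad\text{if }\tau_i=\tau.
$$

The costs are Lipschitz in the state, so Lemma A.1(b) with $h=0$ gives

$$
\mathbb E_{\tau_i}|S_i|\le C|\eta_i|\le C(1+|x_{\tau_i-}|). \tag{3.8}
$$

On $\{\tau_i=\tau\}$, the values $y_\tau$ and $x^i_\tau$ are the images of $z_{\tau-}$ and $x_{\tau-}$ under the same Lipschitz map $x\mapsto x+r(\tau,x,v_\tau,e_i)$. The same holds for $z_\tau$ and $x_\tau$, with $u_\tau$ in place of $v_\tau$. Thus

$$
|y_\tau-x^i_\tau|+|z_\tau-x_\tau|\le C|\xi_{\tau-}|.
$$

Apply Lemma A.1(b) with $p=2$ to the pairs $(x^i,y)$ and $(x,z)$. Since $|f(t,x,w_t)-f(t,x,u_t)|\le C(1+|x|)1_I(t)$, we obtain on this event

$$
\mathbb E_{\tau_i}|R_i|\le C|\xi_{\tau-}|+C\sqrt h\,(1+|x_{\tau-}|).
$$

In both cases, $\mathbb E_{\tau_i}|R_i|\le CZ_{\tau_i}$ on $\{\tau_i\in I\}$, where $Z$ is the predictable process

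$$
Z_t=|\xi_{t-}|+\big(\sqrt h+1_{\{\tau<t\}}\big)(1+|x_{t-}|).
$$

By (3.7), the bound $\mathbb P(\tau<t)\le\nu(E)h$ and the Cauchy–Schwarz inequality, $\mathbb EZ_t\le C\sqrt h$. The compensation formula then gives

$$
\mathbb E\sum_{\tau_i\in I}|R_i|\le C\nu(E)\int_I\mathbb EZ_t\,dt\le Ch^{3/2}.\qquad\square
$$

**Proof of Theorem 3.1.** We have $\psi_{\tau_i}=\psi_{\tau_i-}+\gamma_{\tau_i}(e_i)$ and $\Psi_{\tau_i}=\Psi_{\tau_i-}+\Gamma_{\tau_i}(e_i)$. By the compensation formula,

$$
\begin{aligned}
\mathbb E\sum_iP_{\tau_i}(\eta_i)&=\mathbb E\int_s^T\!\!\int_E\Big((\psi_t+\gamma_t)\cdot\Delta r_t+\tfrac12(\Psi_t+\Gamma_t)[\Delta r_t]\Big)d\nu\,dt\\
&=\mathbb E\int_s^T\big(D_t-\bar D_t(v_t)\big)dt .
\end{aligned}
$$

This sum converges absolutely by (2.5), and $\mathbb E\sum_i|S_i|<\infty$ by (3.8). So $\rho$ is well defined, and

$$
\mathcal D(u,v)+\rho(u,v)=\mathbb E\int_s^T\bar D_t(v_t)\,dt+\mathbb E\sum_iS_i. \tag{3.9}
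$$

Divide $(s,T]$ into $k$ intervals $I$ of length $h=(T-s)/k$. For each of them, apply Lemma 3.2 with $\tau=s$ and $\theta=\sqrt h$, and bound its last term by Hölder's inequality and (3.7). Together with Lemma 3.3 and the $\varepsilon$-optimality of $u$, this gives

$$
-\varepsilon\le J(w)-J(u)\le\mathbb E\int_I\bar D_t(v_t)\,dt+\mathbb E\sum_{\tau_i\in I}S_i+Ch\,\omega(\sqrt h)+C\sqrt h\int_I(\mathbb EK_t^2)^{1/2}dt .
$$

Sum over the $k$ intervals. By (3.9), (2.5) and $\sqrt h\le\omega(\sqrt h)$,

$$
-k\varepsilon\le\mathcal D(u,v)+\rho(u,v)+C\omega(\sqrt h).
$$

In view of (2.1), this is (3.2).

For (3.3), apply Lemma 3.2 at $\tau_i$ with $w=u$, $z=x^i$ and $\theta=|\eta_i|$. Its hypothesis holds by Lemma A.1(b) with $h=0$. We get

$$
|\mathbb E_{\tau_i}S_i-P_{\tau_i}(\eta_i)|\le C|\eta_i|^2\omega(|\eta_i|).
$$

Sum over $i$ and use the compensation formula. $\square$

**Corollary 3.4.** *In addition to the hypotheses of Theorem 3.1, suppose that the second derivatives in $x$ of $b,\sigma,r,f,g$ are $\beta$-Hölder in $x$, uniformly in the other variables, with $0<\beta\le1$. Let $u$ be $\varepsilon$-optimal and $v\in\mathcal U$, and let $C$ depend also on the Hölder constant.*

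*(i) For $0<\varepsilon\le1$, we have $\mathcal D(u,v)+\rho(u,v)\ge-C\varepsilon^{\beta/(2+\beta)}$.*

*(ii) If $\beta=1$ and $r$ does not depend on the control, then (1.3) holds for all $\varepsilon>0$ and all $\delta\in[0,1/3]$.*

**Proof.** We have $\omega(\lambda)\le C\lambda^\beta$ for $\lambda\le1$. Taking $k=\lceil\varepsilon^{-2/(2+\beta)}\rceil$ in (3.2) proves (i). In (ii), $\rho=0$, so the case $\varepsilon\le1$ follows from (i). The case $\varepsilon>1$ follows from $|\mathcal D|\le C$. $\square$

**Remark 3.5.** If $u$ is optimal, then $\mathcal D(u,v)+\rho(u,v)\ge0$ with no uniform continuity assumption. For $\lambda\in(0,1]$, let $o_t(\lambda)$ be the sum of the oscillations of the five Hessians, taken at $(t,u_t)$, on the ball of radius $\lambda$ about $x_t$. The oscillation of $r_{xx}$ is measured in $L^2(\nu)$.

In (3.5), we may replace $\omega(|\xi|)$ by $o_t(\lambda)+|\xi|/\lambda$, with $t=T$ for $G$. By Hölder's inequality and (3.7), the error term in (3.2) becomes

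$$
C\big(\|o(\lambda)\|_{L^4(\mathbb P\otimes dt)}+\|o_T(\lambda)\|_{L^4(\mathbb P)}+k^{-1/2}/\lambda\big).
$$

Let $k\to\infty$, and then let $\lambda\to0$ using dominated convergence.

## 4. Sufficient conditions of near optimality

The sufficient condition of [5] can also be proved without Ekeland's principle. We assume:

**(H3)** The set $U$ is convex and bounded. The maps $b,\sigma,r,f$ are differentiable in the control. These maps and their control derivatives are Lipschitz in the control, uniformly in the other variables.

The conditions on $U$ are not listed in [5, Theorem 4.1]. However, concavity in the control presupposes convexity of $U$, and boundedness is used there to pass from (4.11) to (4.12).

**Theorem 4.1.** *Assume (H1)–(H3). Let $u\in\mathcal U$, suppose that $H(t,\cdot,\cdot)$ is concave $\mathbb P\otimes dt$-a.e., and let $g$ be convex. If $\varepsilon>0$ and $\mathcal D(u,v)\ge-\varepsilon$ for all $v\in\mathcal U$, then*

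$$
J(u)\le\inf_{\mathcal U}J+C\varepsilon^{1/2},
$$

*where $C$ depends also on the constants in (H3).*

**Proof.** Since $J$ is bounded, we may assume $\varepsilon\le1$. The map $H$ is Lipschitz in the control and $H_{xx}$ is bounded, so $H_x$ is jointly continuous in $(x,\alpha)$. Hence $H$ is jointly differentiable.

Let $v\in\mathcal U$ have state $y$. Itô's formula for $\psi\cdot(y-x)$, the convexity of $g$ and the concavity of $H$ give

$$
J(v)-J(u)\ge\mathbb E\int_s^T\big(H-H(t,y_t,v_t)+H_x\cdot(y_t-x_t)\big)dt\ge L,
$$

where $L=-\mathbb E\int_s^TH_u\cdot(v_t-u_t)\,dt$. For $\theta\in(0,1]$, the control $u+\theta(v-u)$ is admissible. By (H3), (2.6) and (2.5),

$$
-\varepsilon\le\mathcal D(u,u+\theta(v-u))\le\theta L+C\theta^2.
$$

Taking $\theta=\varepsilon^{1/2}$ yields $L\ge-C\varepsilon^{1/2}$. $\square$

## 5. Examples

In both examples, $n=d=1$, $[s,T]=[0,1]$, $a=0$ and $f=0$. Hypotheses (H1) and (H2) hold.

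**Example 5.1 (the term $\rho$ cannot be omitted).** This is adapted from [7, Section 8.1]. Let $\nu$ be a unit point mass, and take

$$
U=\{0,1\},\qquad b=r=\alpha,\qquad\sigma=0,\qquad g(x)=\cos2\pi x.
$$

Then $dx_t=u_t\,dN_t$, so $x_1$ is an integer and $J\equiv1$. In particular, $u\equiv0$ is $\varepsilon$-optimal for every $\varepsilon>0$. Its adjoint processes are $\Psi=-4\pi^2$ and $\psi=\phi=\gamma=\Phi=\Gamma=0$. For $v\equiv1$,

$$
\mathcal D(u,v)=-2\pi^2.
$$

Thus (1.3) fails for every $\delta>0$, although the data are smooth. Here $S_i=0$ and $P_{\tau_i}(\eta_i)=-2\pi^2$. Hence $\rho(u,v)=2\pi^2$ and $\mathcal D+\rho=0$.

**Example 5.2 (the rate depends on $\omega$, and the exponents are sharp).** Take

$$
U=[-1,1],\qquad b=\max(\alpha,0),\qquad\sigma=\max(-\alpha,0),\qquad r=0.
$$

Let $\chi\ge0$ be smooth, supported in $(-\frac12,\frac12)$, and equal to $1-x^2$ near $0$. For $\lambda_j=4^{-j}$ and a positive sequence $m_j\downarrow0$, put

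$$
g(x)=\sum_{j\ge1}m_j\lambda_j^2\,\chi(x/\lambda_j-1).
$$

The summands have disjoint supports, so $g$ is $C^2$ with compact support. Since $g\ge0=g(0)$, we have $\inf J=0$.

The control $u^j\equiv\lambda_j$ leads to $x_1=\lambda_j$, so it is $\varepsilon_j$-optimal with $\varepsilon_j=m_j\lambda_j^2$. Its adjoint processes are $\Psi=-2m_j$ and $\psi=\phi=\gamma=\Phi=\Gamma=0$. For $v\equiv-1$,

$$
\mathcal D(u^j,v)=-m_j,\qquad\rho(u^j,v)=0.
$$

- If $m_j=1/j$, then $m_j/\varepsilon_j^\delta\to\infty$ for every $\delta>0$. So (1.3) fails even without jumps.
- If $m_j=\lambda_j^\beta$ with $0<\beta\le1$, the second derivatives of the summands have a common $\beta$-Hölder constant and disjoint supports. So $g''$ is $\beta$-Hölder, while $m_j=\varepsilon_j^{\beta/(2+\beta)}$.

The exponents in Corollary 3.4 are therefore optimal. In particular, no Hölder exponent $\beta<1$ gives the whole range $\delta<1/3$.

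## Appendix

**Lemma A.1.** *Let $\tau$ be a stopping time in $[s,T]$. Let $X,X'$ solve equations of the form (1.1) on $[\tau,T]$, with predictable random coefficients $c,c'$ and initial values having moments of all orders. Suppose that $c,c'$ are uniformly Lipschitz and of uniform linear growth in $x$. Let $p\ge2$.*

*(a) We have $\mathbb E_\tau\sup_{[\tau,T]}|X|^p\le C(1+|X_\tau|^p)$.*

*(b) Suppose that $c=c'$ outside a deterministic time interval $I$ of length $h\ge0$. If $p=2$, or if the two jump coefficients coincide, then*

$$
\mathbb E_\tau\sup_{[\tau,T]}|X-X'|^p\le C|X_\tau-X_\tau'|^p+Ch^{p/2}(1+|X_\tau|^p).
$$

**Proof.** Let $Y$ have drift, diffusion and jump coefficients $(q^b,q^\sigma,q^r)$. Since $\nu(E)<\infty$, the Burkholder–Davis–Gundy and Kunita inequalities [13, Section 4.4] give

$$
\mathbb E_\tau\sup_{[\tau,t\vee\tau]}|Y|^p\le C|Y_\tau|^p+C\,\mathbb E_\tau\Big[\Big(\int_\tau^{t\vee\tau}(|q^b|^2+|q^\sigma|^2)\,dl\Big)^{p/2}+\int_\tau^{t\vee\tau}\!\!\int_E|q^r|^p\,d\nu\,dl\Big].
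$$

Gronwall's lemma yields (a). For (b), write

$$
c(X)-c'(X')=(c-c')(X)+\big(c'(X)-c'(X')\big).
$$

The first term is bounded by $C(1+|X|)1_I$. By (a), it contributes at most $Ch^{p/2}(1+|X_\tau|^p)$, because either its jump part vanishes or $p=2$. The second term is bounded by $C|X-X'|$, and Gronwall's lemma applies again. $\square$

**Lemma A.2** (see [14]). *Consider*

$$
-dY_t=\big(\Lambda_t(Y_t,Z_t,V_t)+\ell_t\big)dt-Z_t\,dB_t-\int_EV_t(e)\,\tilde N(dt,de).
$$

*Suppose that $\Lambda_t$ is progressively measurable, linear and uniformly bounded, with $V_t$ normed in $L^2(\nu)$. Suppose also that $Y_T$ and the adapted process $\ell$ are square integrable. Then there is a unique square-integrable solution, and for every stopping time $\tau$,*

$$
\mathbb E_\tau\int_\tau^T\big(|Y_t|^2+|Z_t|^2+\|V_t\|_{L^2(\nu)}^2\big)dt\le C\,\mathbb E_\tau\Big[|Y_T|^2+\int_\tau^T|\ell_t|^2dt\Big].
$$

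The conditional form is obtained, as usual, by applying Itô's formula to $e^{\kappa t}|Y_t|^2$ on $[\tau,T]$ with $\kappa$ large.
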